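# The Complexity of Computing Entmax

Claude

*Autonomous unpublished manuscript*

## Abstract

The $\alpha$-entmax transformation is a sparse replacement for softmax in attention and output layers. Peters, Niculae and Martins (2019) compute it exactly for $\alpha=1.5$ in $O(d\log d)$ time, and leave open whether exact algorithms exist for general $\alpha$. In this paper, we answer that question for algorithms that use arithmetic, comparisons and real powers. Exact evaluation in all dimensions is possible if and only if $\alpha\in\{2,\frac32,\frac43,\frac54\}$, and it then takes $O(d)$ time. For every fixed $\alpha>1$, we reach any inverse-polynomial accuracy in expected $O(d)$ time, and in general the cost is doubly logarithmic in the accuracy. Finding the exact support is harder: it takes linear time when $1/(\alpha-1)$ is an integer, but $\Theta(d\log d)$ time for every irrational $\alpha$, even on sorted inputs.

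## 1 Introduction

Sparse probability mappings let a neural model give weight zero to irrelevant tokens while remaining trainable by gradient methods. The $\alpha$-entmax family (Blondel et al., 2019; Peters et al., 2019) contains sparsemax (Martins and Astudillo, 2016). It has been used with a learned $\alpha$ (Correia et al., 2019) and on long contexts (Gonçalves et al., 2025, 2026).

Unlike softmax, however, entmax is normalized by an implicitly defined **threshold**. For $\alpha=1.5$, Peters et al. (2019, Proposition 3) find it by sorting the $d$ scores and solving a quadratic equation. Values other than $1.5$ and $2$ are handled by root finding, with a pass over the scores at each iteration. For which $\alpha$ is there an exact algorithm? And when is linear time enough?

Our contributions are the following.

- We **classify the exactly computable cases** (Proposition 1). There are four, and each takes $O(d)$ time in the worst case.
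- We prove a **tight $\Omega(d\log d)$ lower bound for finding the support** when $\alpha$ is irrational (Proposition 2). It counts only power evaluations, so it holds even if sorting and arithmetic are free.
- We give a **fast algorithm for every $\alpha>1$** (Proposition 3). It reaches error $\varepsilon$ in deterministic time $O(d\log\log(d/\varepsilon))$, compared with $O(d\log(d/\varepsilon))$ for bisection. With randomization, it reaches error $d^{-C}$ in expected time $O(d)$, for any constant $C$.

The algorithms in Proposition 1 combine classical tools. To our knowledge, the impossibility result, the lower bound and the running times in Proposition 3 are new.

## 2 Background

**Notation.** Fix $\alpha>1$ and let $q:=1/(\alpha-1)$. Given $\boldsymbol z\in\mathbb R^d$, we work with the rescaled scores $\boldsymbol x:=(\alpha-1)\boldsymbol z$, and set

$$p_i(t):=[x_i-t]_+^q,\qquad f(t):=\sum_{i=1}^d p_i(t).$$

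There is a unique $\tau$ with $f(\tau)=1$, and $\alpha\text{-entmax}(\boldsymbol z)=\boldsymbol p^\star:=\boldsymbol p(\tau)$ (Peters et al., 2019, Lemma 2). The **support** is $\{i:x_i>\tau\}$, and $\rho$ denotes its size. Note that $\max\boldsymbol x-1\le\tau<\max\boldsymbol x$, and that $t>\tau$ if and only if $f(t)<1$.

**Model of computation.** For fixed $d$ and $\alpha$, a deterministic algorithm is a finite computation tree. Each internal node has unit cost and does one of the following:

- it reads an input or a real constant;
- it applies $+,-,\times$ or $\div$ to earlier values;
- it branches on the sign of an earlier value;
- it computes a **power** $u^r$, where the **radicand** $u\ge0$ is an earlier value and $r$ is any real constant.

Each operation must be defined on all inputs that reach it. A leaf returns computed values or a set of indices. Constants and exponents may depend on $d$ and $\alpha$. Randomized algorithms may also draw uniform indices. The model includes the algorithms of Peters et al. (2019), as well as Newton and Halley steps.

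## 3 Computing Entmax

### 3.1 Exact evaluation

All our algorithms use median pruning, as in linear-time quadratic knapsack and simplex projection (Brucker, 1984; Duchi et al., 2008).

> **Algorithm 1.** Find the support.
>
> 1. $U\leftarrow\{1,\dots,d\}$; $S\leftarrow\emptyset$
> 2. **while** $U\neq\emptyset$ **do**
> 3. &emsp; $t\leftarrow$ a median element of $(x_i)_{i\in U}$; $G\leftarrow\{i\in U:x_i\ge t\}$
> 4. &emsp; **if** $f(t)<1$ **then** $S\leftarrow S\cup G$; $U\leftarrow U\setminus G$
> 5. &emsp; **else** $U\leftarrow\{i\in U:x_i>t\}$
> 6. **return** $S$

Each round removes at least half of $U$, so there are at most $R:=\lfloor\log_2d\rfloor+1$ rounds. With linear-time selection (Blum et al., 1973), everything except the test in line 4 costs $O(d)$ in total. The test involves

$$f(t)=\sum_{i\in G}(x_i-t)^q+\sum_{i\in S}(x_i-t)^q. \tag{1}$$

The first sum also costs $O(d)$ over all rounds. The difficulty lies in the second.

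**Proposition 1.** *Let $\alpha>1$.*

1. *If $q$ is an integer, the support can be found in $O(qd)$ time. If $\alpha\in\{2,\frac32,\frac43,\frac54\}$, then $\boldsymbol p^\star$ can be computed exactly in $O(d)$ time.*
2. *If $\alpha\notin\{2,\frac32,\frac43,\frac54\}$ and $d\ge12$, no algorithm computes $\boldsymbol p^\star$ exactly, whatever its running time.*

The two parts are proved in Appendices D.1 and C, respectively.

### 3.2 Finding the support

The support can always be found exactly, even when $\boldsymbol p^\star$ cannot. For integer $q$, a few moments summarize the second sum in Eq. 1. The next result shows that nothing can take their place when $q$ is irrational.

**Proposition 2.** *Let $B(d):=\frac18(d-4)\lfloor\log_2d\rfloor$.*

1. *For every $\alpha>1$, the support can be found in $O(d+\rho\log\rho)$ time, using at most $dR$ powers.*
2. *If $\alpha$ is irrational and $d\ge5$, every algorithm that finds the support computes at least $B(d)$ powers on some sorted input.*
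3. *For each $d\ge5$, only finitely many $\alpha>1$ admit a support algorithm with worst-case time less than $B(d)$.*

For irrational $\alpha$, Algorithm 1 therefore uses the optimal number of powers up to a factor $8+o(1)$. By part 3, $\Theta(d\log d)$ is also the best bound that holds uniformly over any infinite set of values of $\alpha$, rational or not. This is the relevant setting when $\alpha$ is learned.

The proof is in Appendix B. We place many candidate thresholds in nested clusters of rapidly decreasing size. Deciding on which side of a cluster $\tau$ lies requires $\Omega(d)$ powers, and these cannot be shared between clusters. Averaging over $\Theta(\log d)$ levels gives the bound.

### 3.3 A fast algorithm for every $\alpha$

The hard inputs above contain extremely close scores. At bounded precision, the extra logarithm can be removed.

**Proposition 3.** *Fix $\alpha>1$. Given $d\ge2$ scores and $\delta\in(0,\frac12)$, a number $t$ with $|t-\tau|\le\delta$ can be found deterministically in time $O(d\log\log(d/\delta))$. It can also be found by a randomized algorithm that never errs, in expected time*

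$$O\!\left(d\,\log\Big(2+\frac{\log(1/\delta)}{\log d}\Big)\right).$$

*The constants depend only on $\alpha$.*

The algorithm, derived in Appendix D.2, keeps a cheap approximation for each block $G$ added to $S$. A block is read again only when its error prevents a decision in line 4. In that event the pivot must be close to $\tau$, so one reading essentially squares the block's error. This also covers $\alpha>2$, where $f'$ is unbounded.

**Corollary 1.** *The bounds of Proposition 3, with $\varepsilon$ in place of $\delta$, hold for computing $\boldsymbol p^\star$ to $\ell_1$ error $\varepsilon$. If distinct scores differ by at least $d^{-C}$ for a constant $C$, the exact support can be found in expected time $O(d)$.*

*Proof.* If $|t-\tau|\le\delta$, then $\|\boldsymbol p(t)-\boldsymbol p^\star\|_1=O(d\,\delta^{\min(1,q)})$, so $\delta=(\varepsilon/d)^{O(1)}$ suffices. For the second claim, take $\delta=d^{-C}/3$. At most one score value lies in $[t-\delta,t+\delta]$, and one evaluation of $f$ decides whether it exceeds $\tau$. ∎

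## 4 Related Work

**Entmax solvers.** Blondel et al. (2019) compute the threshold by bisection. AdaSplash (Gonçalves et al., 2025) adds Halley steps. AdaSplash-2 (Gonçalves et al., 2026) starts from a histogram, with error bounded by the bin width. Both are fast in practice and fall back on bisection as a safeguard. The exact solvers they report are those for $\alpha\in\{1.5,2\}$. Entmax is also a separable convex allocation problem, for which the general method of Hochbaum (1994) gives $\ell_1$ error $\varepsilon$ in time $O(d\log(1/\varepsilon))$. At $\varepsilon=d^{-C}$, this bound and the bisection bound are both $O(d\log d)$, while ours is $O(d)$ in expectation. Our Lemma 5 is a standard relative-error quantile summary, in the spirit of Gupta and Zane (2003).

**Lower bounds.** Hochbaum (1994) proves accuracy-dependent lower bounds for allocation with general cost functions. Proposition 2 concerns a fixed cost function and a discrete output. Grigoriev and Vorobjov (1994) bound the depth of trees with transcendental gates by counting faces of polyhedra. Grigoriev, Singer and Yao (1995) count the roots and exponentials needed to evaluate algebraic functions. Galois theory was used to exclude exact optimization algorithms by Bajaj (1988). Our support bound rests on the theorem of Ax (1971), and our expansions are a convergent form of grid-based series (van der Hoeven, 2006).

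## 5 Conclusion and Future Work

We determined when entmax can be evaluated exactly, and gave linear-time algorithms in all those cases. For every fixed $\alpha$, inverse-polynomial accuracy takes linear expected time. For irrational $\alpha$, the exact support costs $\Theta(d\log d)$.

One case remains open. For a fixed rational, non-integer $q$, we only know that the exact support costs between $\Omega(d)$ and $O(d\log d)$. Our bounds count operations on real numbers; we have not studied rounding errors or GPU performance.

# Supplementary Material

## A Background

Besides textbook algebra and analysis, we use three results.

**Ax's theorem** (Ax, 1971, Theorem 3). Let $\lambda_1,\dots,\lambda_m$ be real analytic germs at a point of an analytic manifold, linearly independent over $\mathbb Q$ modulo constants. Then

$$\operatorname{trdeg}_{\mathbb R}\mathbb R(\lambda_1,\dots,\lambda_m,e^{\lambda_1},\dots,e^{\lambda_m})\ge m+r,$$

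where $r$ is the generic rank of their Jacobian.

**Wilkie's theorem** (Wilkie, 1996). A subset of $\mathbb R$ that is first-order definable in $(\mathbb R,+,\times,<,\exp)$ is a finite union of points and intervals.

**The DKW inequality** (Massart, 1990). The empirical distribution function of $k$ independent samples differs from the true one by more than $s$, in supremum norm, with probability at most $2e^{-2ks^2}$.

## B The cost of finding the support

We state two lemmas, use them to prove Proposition 2, and then prove the lemmas. The first describes the powers needed to test a threshold.

**Lemma 1.** *Let $q>0$ be irrational, $n\ge3$, and let $\xi$ be a point of $H=\{\boldsymbol y\in(0,\infty)^n:\sum_iy_i^q=\kappa\}$. Let $g\not\equiv0$ be a germ at $\xi$ built from coordinates and constants by ring operations, divisions by germs nonzero at $\xi$, and real powers with radicands $u_1,\dots,u_k$ positive at $\xi$. If $g$ vanishes on $H$, then*

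$$V:=\operatorname{span}_{\mathbb R}\{\nabla\log u_j\}\quad\text{and}\quad W:=\operatorname{span}_{\mathbb R}\{\nabla\log y_i\}$$

*satisfy $\dim(V\cap W)\ge(n-2)/2$.*

The second lemma lets us run an algorithm on inputs with many scales. Let $\theta=(\theta_{\ell+1},\dots,\theta_L)$ be positive parameters. A statement holds **eventually** if it holds for all small enough $\theta_{\ell+1}$, all $\theta_{\ell+2}$ small enough in terms of $\theta_{\ell+1}$, and so on. For $\gamma\in\mathbb R^{L-\ell}$, write $\gamma\succ0$ if its last nonzero entry is positive. This defines a total order, and for $\gamma\succ0$ the monomial $\theta^\gamma$ is eventually below any given positive constant.

An **expansion** of $g(\boldsymbol x,\theta)$ at $\xi$ is an identity

$$g(\boldsymbol x,\theta)=\theta^{\gamma_0}\,\Phi(\boldsymbol x,\theta^{\gamma_1},\dots,\theta^{\gamma_k}),\qquad\gamma_1,\dots,\gamma_k\succ0, \tag{2}$$

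that eventually holds on a fixed ball around $\xi$. Here $\Phi(\boldsymbol x,Y)=\sum_\beta\Phi_\beta(\boldsymbol x)Y^\beta$ is analytic near $(\xi,0)$, and the $\Phi_\beta$ are the coefficients of the expansion.

If $\Phi_0\not\equiv0$, we call it the **leading coefficient**. It is then the iterated limit of $\theta^{-\gamma_0}g$, so both $\gamma_0$ and $\Phi_0$ are determined by $g$. We call $g$ a **unit** on a ball $\Omega$ if Eq. 2 eventually holds on $\Omega$, with $\Phi$ analytic and nowhere zero on $\Omega\times(-s,s)^k$ for some $s>0$.

**Lemma 2.** *Let $\mathcal A\supseteq\mathbb R$ be a ring of analytic functions on a ball around $\xi$, and let $g,g'$ have expansions with coefficients in $\mathcal A$.*

1. *So do $g\pm g'$ and $gg'$.*
2. *Either $g$ is eventually zero near $\xi$, or it has such an expansion with $c:=\Phi_0\not\equiv0$.*
3. *If $c(\xi)\ne0$, then $g$ is a unit near $\xi$, and $1/g$ has an expansion over $\mathcal A[1/c]$. If $c(\xi)>0$, then $g^r$ has one over $\mathcal A[1/c,c^r]$.*
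4. *A unit on $\Omega$ remains a unit on $\Omega$, in the other parameters, when $\theta_{\ell+1}$ is fixed at any small enough value.*

### B.1 Proof of Proposition 2

**Part 1.** Run Algorithm 1 and evaluate Eq. 1 directly, with at most $d$ powers per round. The rounds with $S=\emptyset$ cost $O(d)$ in total. After the first block $G$ is accepted, $|U|\le|G|\le\rho$. At most $\log_2\rho+1$ rounds remain, and each costs $O(\rho)$.

**Part 2: the inputs.** Let $L=\lfloor\log_2d\rfloor-1$ and $n=d-2^L$, so that $n\ge d/2$ and $n\ge3$. For some $c_0>0$, fix a ball $\Omega_*\subset\{x_1>\dots>x_n>c_0\}$ that meets $\{\sum_ix_i^q=1\}$. The first $n$ scores form a variable point $\boldsymbol x\in\Omega_*$.

For a binary word $w$ of length at most $L$, put $t_w:=\sum_jw_j\theta_j$. The other $2^L$ scores are the $t_w$ with $|w|=L$, in decreasing lexicographic order. We will choose $\theta_1<c_0/2$ and $\theta_{j+1}<\theta_j/2$, so the input is sorted.

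We work in stages $\ell=0,\dots,L$. At stage $\ell$, the numbers $\theta_1,\dots,\theta_\ell$ have been fixed, and the rest are parameters. For $|v|=\ell$, define

$$\kappa_v:=1-2^{L-\ell}\sum_{|w|=\ell}[t_w-t_v]_+^q,\qquad H_v:=\Big\{\boldsymbol x\in\Omega_*:\sum_{i\le n}(x_i-t_v)^q=\kappa_v\Big\}.$$

Thus $H_v$ is the set where $\tau=t_v$ when the remaining parameters are zero. Let $W_v:=\operatorname{span}_{\mathbb R}\{\nabla\log(x_i-t_v):i\le n\}$.

For each such $v$, we construct a ball $\Omega_v$ that meets $H_v$, and a path $P_v$ from the root of the computation tree. The balls shrink and the paths grow as the word is extended. They satisfy:

- **(I)** Every value computed on $P_v$ is zero or a unit on $\Omega_v$, and eventually all $\boldsymbol x\in\Omega_v$ follow $P_v$.
- **(II)** The span of the $\nabla\log c$, where $c$ ranges over the stage-$\ell$ leading coefficients of the nonzero radicands on $P_v$, meets $W_v$ in dimension at least $(n-2)/2$.

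**Constructing the paths.** Choose $\xi\in H_v$ in the ball of the parent word, or in $\Omega_*$ if $v$ is empty. Run the algorithm from the root on expansions at $\xi$, using Lemma 2. Whenever a nonzero value is produced, examine its leading coefficient $c$.

- If $c$ vanishes on $H_v$ near $\xi$, stop.
- Otherwise, move $\xi$ slightly along $H_v$ so that $c(\xi)\ne0$, and continue. Earlier zeros and units are unaffected.

Until we stop, all values are zero or units near $\xi$, so every branch is determined. By (I) for the parent and uniqueness of leading coefficients, the run passes through the parent's whole path.

The run must stop before it reaches a leaf. Otherwise, all $\boldsymbol x$ in a ball around $\xi$ would eventually have the same support. But let $w$ be a word of length $L$ extending $v$. As the remaining parameters tend to zero,

$$f(t_w)\to1+\sum_{i\le n}(x_i-t_v)^q-\kappa_v.$$

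So the score $t_w$ is eventually in the support for a point on one side of $H_v$, and outside it for a point on the other side. This is a contradiction.

Let $P_v$ be the path before the stopping node, and let $\Omega_v$ be a small ball around the final $\xi$. Then (I) holds. By Lemma 2, the coefficient that caused the stop is built as in Lemma 1, and its radicands are the leading coefficients of the radicands on $P_v$. Lemma 1 with $y_i=x_i-t_v$ gives (II).

If $\ell<L$, we now fix $\theta_{\ell+1}$. By Lemma 2(4), any small enough value preserves (I) for all words treated so far. Moreover, $t_{v0},t_{v1}\to t_v$ and $\kappa_{v0},\kappa_{v1}\to\kappa_v$ as $\theta_{\ell+1}\to0$. Hence, for a small enough value, both $H_{v0}$ and $H_{v1}$ meet $\Omega_v$, for every $v$. This completes the stage.

**Counting the powers.** Let $N_w$ be the number of powers on $P_w$ that are not on the parent's path. Let $\bar N_j$ be the average of $N_w$ over $|w|=j$.

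Fix a stage $\ell$. The $t_v$ with $|v|=\ell$ are distinct, so by uniqueness of partial fractions the sum $W^\ell:=\bigoplus_{|v|=\ell}W_v$ is direct. For $|w|\le\ell$, let $V_w$ be the span of the $\nabla\log c$, where $c$ ranges over the stage-$\ell$ leading coefficients of the nonzero radicands on $P_w$. By (I), these are analytic vector fields on $\Omega_w$. Let

$$X_w:=\{\omega\in W^\ell:\omega|_{\Omega_w}\in V_w\}.$$

If $w'$ is a child of $w$, then $V_{w'}$ is spanned by the restriction of $V_w$ and at most $N_{w'}$ further fields. By the identity theorem, $X_{w'}\supseteq X_w$ and $\dim X_{w'}\le\dim X_w+N_{w'}$. Also $\dim X_\emptyset\le N_\emptyset$. Together with (II), this yields

$$\sum_{j=0}^{\ell}2^j\bar N_j\ \ge\ \dim\sum_{|v|=\ell}X_v\ \ge\ \sum_{|v|=\ell}\dim(X_v\cap W_v)\ \ge\ 2^\ell\,\frac{n-2}{2}.$$

Divide by $2^\ell$ and sum over $\ell=0,\dots,L$. Since $\sum_{\ell\ge j}2^{j-\ell}\le2$,

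$$\sum_{j=0}^L\bar N_j\ \ge\ \frac{(L+1)(n-2)}{4}\ \ge\ B(d).$$

The left side is the average number of powers on $P_v$ over $|v|=L$. At stage $L$ no parameters remain, so by (I) each of these paths is followed by an actual input. This proves part 2.

**Part 3.** Up to the values of their constants and exponents, there are finitely many trees of depth less than $B(d)$. For each of them, the statement "some choice of constants and exponents finds the $\alpha$-entmax support on all inputs" is first-order in $(\mathbb R,+,\times,<,\exp)$. By Wilkie's theorem, the set of $\alpha$ admitting such a tree is a finite union of points and intervals. By part 2 it contains no irrational number, so it is finite. ∎

### B.2 Proof of Lemma 1

Let the powers be $u_1^{r_1},\dots,u_k^{r_k}$, in order of computation. Consider the list

$$(\lambda_1,\lambda_2,\dots)=(\log y_1,\dots,\log y_n,\ \log u_1,\ r_1\log u_1,\ \dots,\ \log u_k,\ r_k\log u_k).$$

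For $j\ge n$, let $\mathcal A_j$ be the ring of quotients of elements of $\mathbb R[\lambda_i,e^{\lambda_i}:i\le j]$ whose denominators are nonzero at $\xi$. For $j>n$, one of $\lambda_j,e^{\lambda_j}$ already lies in $\mathcal A_{j-1}$. By induction, each $\mathcal A_j$ is closed under partial derivatives.

Let $\Gamma_j$ be the $\mathbb Q$-span of $\lambda_1,\dots,\lambda_j$ modulo constants. Then

$$\operatorname{trdeg}\mathcal A_j\le\dim\Gamma_j+n. \tag{3}$$

Indeed, this holds for $j=n$. Each later step raises the transcendence degree by at most one, and does not raise it if $\lambda_j\in\Gamma_{j-1}$.

Let $m\ge n$ be least such that some nonzero $h\in\mathcal A_m$ vanishes on $H$. It exists because $g$ lies in the last ring. Since $\partial_1$ is transverse to $H$, we may replace $h$ by a derivative and assume that it vanishes to order exactly one along $H$. Its gradient is normal to $H$, so

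$$\frac{\partial_ih}{\partial_1h}=e^{\mu_i}\ \text{ on }H,\qquad\text{where }\mu_i:=(q-1)\log(y_i/y_1),\quad 2\le i\le n. \tag{4}$$

Note that $\mu_i\in\mathcal A_n$. We apply Ax's theorem on $H$, where the Jacobian of the $\log y_i$ has rank $n-1$.

**The case $m=n$ is impossible.** On $H$, the $\log y_i$ are $\mathbb R$-linearly independent modulo constants, since a relation would force $(y_i^q)_i$ to have constant direction. As $q$ is irrational, the $2n-1$ germs $\log y_i$ and $\mu_i$ are $\mathbb Q$-linearly independent modulo constants. By Eq. 4, they and their exponentials lie in the fraction field of $\mathcal A_n|_H$. Ax's theorem gives $2n\ge(2n-1)+(n-1)$, which contradicts $n\ge3$.

**The case $m>n$.** By minimality, restriction to $H$ is injective on $\mathcal A_{m-1}$. Let $\mathbb K$ be the fraction field of its image. The numerator of $h$ is a nonzero polynomial over $\mathcal A_{m-1}$ in the one new generator of $\mathcal A_m$. So the restriction of that generator is algebraic over $\mathbb K$. By Eq. 4, so are the $e^{\mu_i}|_H$.

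Let $\Gamma'$ be the $\mathbb Q$-span of the $\mu_i$ modulo constants, which has dimension $n-1$. By injectivity, $\Gamma_{m-1}+\Gamma'$ keeps its dimension when restricted to $H$. Choose a basis for it among $\lambda_1,\dots,\lambda_{m-1},\mu_2,\dots,\mu_n$. Ax's theorem and Eq. 3 give

$$\dim(\Gamma_{m-1}+\Gamma')+n-1\ \le\ \operatorname{trdeg}\mathbb K\ \le\ \dim\Gamma_{m-1}+n.$$

Hence $\dim(\Gamma_{m-1}\cap\Gamma')\ge n-2$.

Each element of this intersection gives an identity, valid on a full neighborhood of $\xi$,

$$(q-1)\,\boldsymbol a^\top\log\boldsymbol y=\boldsymbol b^\top\log\boldsymbol y+\sum_jc_j\log u_j+\text{const},$$

with $\boldsymbol a,\boldsymbol b\in\mathbb Q^n$ and $c_j\in\mathbb R$. Identify $W$ with $\mathbb R^n$ through its given basis. We obtain rational matrices $\boldsymbol A,\boldsymbol B$, with $\operatorname{rank}\boldsymbol A=n-2$, such that every row of $(q-1)\boldsymbol A-\boldsymbol B$ lies in $V\cap W$.

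Since $q\notin\mathbb Q$, some field embedding $\mathbb Q(q)\to\mathbb C$ sends $q$ to a number $q'\ne q$. The matrices $(q-1)\boldsymbol A-\boldsymbol B$ and $(q'-1)\boldsymbol A-\boldsymbol B$ have equal rank, and their difference has rank $n-2$. So each has rank at least $(n-2)/2$. ∎

### B.3 Proof of Lemma 2

(1) Products are immediate. For a sum, factor out the prefactor whose exponent is smaller.

(2) Put $e(\beta)=\sum_{j\ge1}\beta_j\gamma_j$, which is strictly increasing for the coordinatewise order on $\mathbb N^k$. By Dickson's lemma, every subset of $\mathbb N^k$ has finitely many minimal elements. So $e$ has finite fibers and a well-ordered image.

Group the absolutely convergent series by the value of $e$. If all grouped coefficients vanish, then $g$ is eventually zero. Otherwise, let $\gamma$ be the least value whose grouped coefficient $c$ is nonzero. Let $\beta^1,\dots,\beta^m$ be the minimal elements of $\{\beta:e(\beta)\succ\gamma\}$, and assign each member of this set to one $\beta^j$ below it. Then

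$$g=\theta^{\gamma_0+\gamma}\Big(c(\boldsymbol x)+\sum_{j=1}^m\theta^{e(\beta^j)-\gamma}\,\Psi_j(\boldsymbol x,\theta^{\gamma_1},\dots,\theta^{\gamma_k})\Big),$$

where each $\Psi_j$ is a convergent series whose nonzero coefficients are among the $\Phi_\beta$.

(3) The function $\Phi$ has no zero near $(\xi,0)$. Expand $\Phi^r=c^r\big(1+(\Phi-c)/c\big)^r$ by the binomial series, taking $r=-1$ for the reciprocal.

(4) Among $\theta^{\gamma_1},\dots,\theta^{\gamma_k}$, those that involve only $\theta_{\ell+1}$ become constants in $(0,s)$. The others become constant multiples of monomials with exponent $\succ0$. It remains to decrease $s$. ∎

## C Nonexistence of exact algorithms

**Lemma 3.** *Let $q>0$ be rational, $q\notin\{1,2,3,4\}$, and $d\ge12$. On inputs with full support, $\tau$ is a root of an irreducible polynomial $\Pi$ over $\mathbb C(\boldsymbol x)$ whose Galois group is not solvable.*

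**Proof of Proposition 1, part 2.** Suppose an algorithm computes $\boldsymbol p^\star$. Start with a ball of inputs with full support, and shrink it at each node. We obtain a ball on which the algorithm follows one path, and on which each value is analytic and either identically zero or nowhere zero. There, $\tau=x_d-(p_d^\star)^{1/q}$ is built by arithmetic and powers of positive functions. The same argument works inside the hyperplane $x_d=0$.

*Irrational $q$.* Take such a ball in the hyperplane, with center $\boldsymbol x^0$, and put $\xi=\boldsymbol x^0-\tau(\boldsymbol x^0)\boldsymbol 1$. Near $\xi$, the formula

$$\tau(\boldsymbol y)=y_d+\tau(\boldsymbol y-y_d\boldsymbol 1)$$

builds $\tau(\boldsymbol y)$ using only radicands that are invariant under translation along $\boldsymbol 1$. This germ is nonzero and vanishes on $\{\sum_iy_i^q=1\}$. By Lemma 1, some nonzero field $\sum_ia_i\nabla\log y_i$ is everywhere orthogonal to $\boldsymbol 1$. This says that $\sum_ia_i/y_i\equiv0$, which is impossible.

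*Rational $q$.* The germ $\tau$ lies at the top of a tower $\mathbb C(\boldsymbol x)=E_0\subseteq\dots\subseteq E_k$, where $E_j=E_{j-1}(v_j)$ and $v_j$ is a power of an element of $E_{j-1}$. These fields are closed under derivatives, and $\partial_iv_j/v_j\in E_{j-1}$. Let $\mathcal G_j$ be the Galois group of $\Pi$ over $E_j$.

If $v_j$ is transcendental over $E_{j-1}$, then $\mathcal G_j=\mathcal G_{j-1}$. Otherwise, let its monic minimal polynomial have degree $m$ and constant term $c\neq0$. Differentiating the minimal equation gives another equation of degree at most $m$, which must be $m\,\partial_iv_j/v_j$ times the first. Comparing constant terms gives $\partial_ic/c=m\,\partial_iv_j/v_j$ for all $i$. So $v_j^m/c$ is constant, and $E_j/E_{j-1}$ is cyclic.

In both cases, $\mathcal G_j$ contains the commutator subgroup of $\mathcal G_{j-1}$. Hence the $k$-th derived subgroup of $\mathcal G_0$ fixes $\tau$. This subgroup is normal and $\mathcal G_0$ is transitive, so it fixes every root. Thus $\mathcal G_0$ is solvable, contradicting Lemma 3. ∎

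**Proof of Lemma 3.** Write $q=a/b$ with positive integers $a,b$. The Fermat hypersurface $\sum_i\zeta_i^a=1$ is irreducible. Its image under $\zeta\mapsto(\zeta_i^b)_i$ is therefore the zero set of an irreducible polynomial $P$. Then $\Pi(\boldsymbol x,t):=P(\boldsymbol x-t\boldsymbol 1)$ is irreducible and has $t=\tau$ as a root.

*A root of multiplicity five.* Put $e_j=a-jb$. Let $J=\{0,\dots,5\}$, or $J=\{0,\dots,4\}$ if $q=5$, so that $e_j\ne0$ for $j\in J$. Consider the map

$$(\mathbb C^*)^{|J|}\to\mathbb C^J,\qquad\zeta\mapsto\Big(\sum_i\zeta_i^{e_j}\Big)_{j\in J}.$$

Its Jacobian is a scaled Vandermonde matrix, invertible wherever the $\zeta_i^b$ are distinct. The image of that locus thus contains a nonempty Zariski-open set $O$. For every $s\in\mathbb C^J$, the sets $O$ and $s-O$ meet, so $O+O=\mathbb C^J$.

Since $d\ge2|J|$, we may use two groups of $|J|$ coordinates and set the others to $1$. This gives $\zeta\in(\mathbb C^*)^d$, with at least five distinct values $\xi_i:=\zeta_i^b$, such that

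$$\sum_i\zeta_i^{e_0}=1,\qquad\sum_i\zeta_i^{e_j}=0\quad(1\le j\le4),\qquad\sum_i\zeta_i^{e_5}\ne0.$$

When $q=5$, the last sum equals $d$.

Near $(\xi,0)$, define $F(\boldsymbol x,t)=\sum_i(x_i-t)^{a/b}-1$, using the branches with $\xi_i^{1/b}=\zeta_i$. Since $\binom q5\ne0$, the function $F(\xi,t)$ has a zero of order exactly five at $t=0$. By Weierstrass preparation, $F$ is a nonvanishing germ times

$$t^5+\sum_{j=0}^4h_j(\boldsymbol x)t^j,\qquad h_j(\xi)=0. \tag{5}$$

*Its monodromy.* We have

$$\partial_{x_i}F(\xi,t)=q\,\zeta_i^{a-b}\sum_{j\ge0}\binom{q-1}{j}(-t/\xi_i)^j.$$

The binomial coefficients are nonzero for $j\le4$, and five of the $\xi_i$ are distinct. So these series span $\mathbb C[t]/(t^5)$. Modulo $t^5$, they equal a fixed invertible series times $\sum_j\partial_ih_j(\xi)t^j$. Hence $(h_0,\dots,h_4)$ is a submersion at $\xi$.

Arbitrarily small loops in $\boldsymbol x$ therefore realize all permutations of the roots of Eq. 5. Its Galois group over the field $\mathcal M$ of meromorphic germs at $\xi$ is thus $S_5$. These roots are also roots of $\Pi$. So $S_5$ is a quotient of $\operatorname{Gal}(\Pi/\mathcal M)$, which is a subgroup of $\operatorname{Gal}(\Pi/\mathbb C(\boldsymbol x))$. ∎

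## D Algorithms for entmax

### D.1 Exact algorithms: proof of Proposition 1, part 1

Let $q$ be an integer. In Algorithm 1, maintain the sums $\sum_{i\in S}x_i^k$ for $0\le k\le q$. By the binomial theorem, the second sum in Eq. 1 then costs $O(q)$. A round costs $O(q|U|)$, and the total is $O(qd)$.

Once the support $S$ is known, let $M$ be the mean of its scores, and let $m_k$ be their $k$-th central moment. Then $u:=M-\tau$ is positive and satisfies

$$\frac1\rho\sum_{i\in S}(u+x_i-M)^q=\frac1\rho.$$

For $q=1$ we get $u=1/\rho$. For $q=2$ we get $u=\sqrt{1/\rho-m_2}$, the formula of Peters et al. (2019).

For $q=3$, the equation is $u^3+3m_2u=2h$, where $2h:=1/\rho-m_3$ is positive because $u$ is. Its unique real root is

$$u=w-\frac{m_2}{w},\qquad w=\Big(h+\sqrt{h^2+m_2^3}\Big)^{1/3}.$$

For $q=4$, the equation is $Q(u):=u^4+au^2+bu+c=0$, with $(a,b,c)=(6m_2,4m_3,m_4-1/\rho)$. The polynomial $Q$ is strictly convex and $Q'(M-\tau)>0$. So $M-\tau$ is the larger of exactly two real roots, both simple, and the discriminant is negative.

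If $b=0$, then $Q$ is a quadratic in $u^2$. Otherwise, consider the resolvent $y^3+2ay^2+(a^2-4c)y-b^2$. It has the same discriminant, so Cardano's formula gives its single real root $y$ using real radicals only. This root is positive, since the resolvent is negative at $0$. With $k=\sqrt y$,

$$Q(u)=\Big(u^2+ku+\frac{a+y-b/k}{2}\Big)\Big(u^2-ku+\frac{a+y+b/k}{2}\Big).$$

In all four cases, $\tau$ follows in $O(1)$ operations, and $\boldsymbol p^\star$ in $O(d)$. ∎

### D.2 General $\alpha$: proof of Proposition 3

A **block** is a nonempty set of indices. If its least score is $b$, put $a_i=x_i-b\ge0$ and

$$\phi(u):=\sum_i\big((a_i+u)^q-a_i^q\big),\qquad u>0.$$

For $t<b$, the block contributes $\sum_ia_i^q+\phi(b-t)$ to $f(t)$. We say that $\hat\phi$ has **relative error** $\eta$ at $u$ if $|\hat\phi-\phi(u)|\le\eta\hat\phi$. We need two lemmas, whose proofs follow that of the proposition.

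**Lemma 4.** *There is $K=K(q)\ge2$ such that, for every block, all $u,c>0$ and all $0\le\sigma\le1/K$:*

1. *if $|\phi(u)-\phi(c)|\le\sigma\phi(c)$, then $|u-c|\le K\sigma c$;*
2. *if $|u-c|\le\sigma c$, then $\phi(c)+\phi'(c)(u-c)$ has relative error $K\sigma^2$ at $u$;*
3. *if $|c-u|\le\sigma u$, then $c':=c+(\phi(u)-\phi(c))/\phi'(c)$ satisfies $|c'-u|\le K\sigma^2u$.*

**Lemma 5.** *Given a block of size $m\le d$ and $\eta\in(0,\frac12)$, one can build in time $O(m\log(1/\eta))$ a **sketch**: a weighted sum of $O(\eta^{-1}\log d)$ terms of $\phi$ that has relative error $\eta$ at every $u>0$. For $\eta=d^{-1/5}$, a sketch with $O(\sqrt d\log d)$ terms can be built in time $O(m)$, with failure probability $O(1/d)$.*

**Proof of Proposition 3.** Put $\Lambda=16K^3R^2$, and choose $\eta_0\le1/(2\Lambda)$. Define

$$\sigma_k:=4KR\eta_k,\qquad\eta_{k+1}:=K\sigma_k^2=\Lambda\eta_k^2.$$

Then $\sigma_k\le1/K$ and $\sigma_k\le\Lambda\eta_k=(\Lambda\eta_0)^{2^k}$. Let $N$ be the least integer $k\ge0$ with $2(\Lambda\eta_0)^{2^k}\le\delta$.

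*Stored approximations.* Run Algorithm 1, treating each accepted set $G$ as a block. For a block with least score $b$, write $u^\star=b-\tau\in(0,1]$. Each block stores $\sum_ia_i^q$ and has a level, initially $0$.

- At level $0$, it stores a sketch with relative error $\eta_0$.
- At level $k+1$, it stores a center $c$ with $|u^\star-c|\le\sigma_kc$, together with $\phi(c)$ and $\phi'(c)$.

*Testing a pivot.* Given the pivot $t$, set $u=b-t>0$ for each block. Suppose some block at level $k+1$ has $|u-c|>\sigma_kc$. Then $u-u^\star=\tau-t$ has the sign of $u-c$, and the test is decided.

Otherwise, by Lemma 4(2), each block $j$, at level $k_j$, provides an estimate $\hat\phi_j$ with error at most $E_j:=\eta_{k_j}\hat\phi_j$. Evaluating the first sum in Eq. 1 directly, we obtain $\hat f$ with $|\hat f-f(t)|\le\sum_jE_j$. The test is decided if $|\hat f-1|>\sum_jE_j$, or if all $E_j$ are zero.

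If it is still undecided, take the block $j$ with the largest $E_j$, and let $k$ be its level. All terms of $f(t)-f(\tau)$ have the same sign, so

$$|\phi(u)-\phi(u^\star)|\ \le\ |f(t)-1|\ \le\ 2RE_j\ \le\ 4R\eta_k\,\phi(u).$$

Lemma 4(1) gives $|u^\star-u|\le\sigma_ku$. In particular $u\le2$ and $|t-\tau|\le2\sigma_k$.

If $2\sigma_k\le\delta$, return $t$. If not, compute $\phi(u)$ and $\phi'(u)$ directly, and promote the block to level $k+1$ with center $u$. For the current pivot, use the exact value, set $E_j=0$, and repeat the test.

Each block is promoted at most once per pivot, and at most $N$ times overall. The blocks are disjoint, so promotions cost $O(dN)$ in total.

*Finishing.* If Algorithm 1 terminates, we know the support. Treat it as one block, with least score $b$ and a fresh sketch. We must solve $\phi(u^\star)=y$, where $y:=1-f(b)$ is computed directly. If $\phi(\delta)\ge y$, return $b$.

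Otherwise $u^\star\in(\delta,1]$. Bisect this interval at geometric means, comparing the sketch with $y$, until its endpoints $u_-<u_+$ have ratio at most $1+\eta_0$. This takes $O(\log(\eta_0^{-1}\log(1/\delta)))$ evaluations of the sketch. Throughout,

$$\phi(u_-)\le(1+\eta_0)y\qquad\text{and}\qquad\phi(u_+)\ge(1-\eta_0)y.$$

By Lemma 4(1), $u_-\le(1+K\eta_0)u^\star$ and $u_+\ge(1-K\eta_0)u^\star$. Hence $|u_--u^\star|\le2K\eta_0u^\star$ at the end.

Now take $N$ Newton steps from $u_-$, using the exact $\phi$. Since $2K^2\eta_0\le\Lambda\eta_0$, Lemma 4(3) shows that the result $u$ satisfies $|u-u^\star|\le(\Lambda\eta_0)^{2^N}\le\delta$. Return $b-u$.

*Running time.* In both versions below, sketches have $O(d^{0.6})$ terms. Evaluating and comparing the estimates at all pivots then costs $O(R^2d^{0.6}+R^3)=O(d)$. The final bisection costs $O(d^{0.6}(\log d+\log\log(d/\delta)))$, which is within both claimed bounds. What remains is $O(d(N+1))$, plus the time to build the sketches.

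For the deterministic algorithm, take $\eta_0=1/(2\Lambda)$. The sketches cost $O(d\log R)$, and $N=O(\log\log(d/\delta))$.

For the randomized algorithm, we may assume $d$ is large, since the two bounds agree for bounded $d$. Take $\eta_0=d^{-1/5}$. The sketches cost $O(d)$. Moreover $\Lambda\eta_0\le d^{-1/6}$, so

$$N=O\!\left(\log\Big(2+\frac{\log(1/\delta)}{\log d}\Big)\right).$$

There are at most $R+1$ sketches, so all are valid with probability $1-o(1)$. The time bound for one run holds whether or not they are valid. Accept the output only if $f(t+\delta)\le1\le f(t-\delta)$, and restart if this fails or an operation is undefined. Accepted outputs are correct, and the expected number of runs is $O(1)$. ∎

**Proof of Lemma 4.** Termwise comparison gives $|u\phi''(u)|\le|q-1|\,\phi'(u)$. It also shows that $\phi'(su)/\phi'(u)$ lies between $1$ and $s^{q-1}$ for $0<s\le1$. Integrating over $s$,

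$$\min(1,q)\le\frac{u\phi'(u)}{\phi(u)}\le\max(1,q).$$

So $\log\phi$ is bi-Lipschitz in $\log u$, and $\log\phi'$ is Lipschitz in $\log u$, with constants depending only on $q$. The first fact gives (1). Under the hypothesis of (2) or (3), Taylor's theorem gives

$$|\phi(u)-\phi(c)-\phi'(c)(u-c)|=O(\sigma^2c\,\phi'(c))=O(\sigma^2\phi(c)).$$

For large $K$, the tangent value is at least $\phi(c)/2$, which gives (2). Dividing by $\phi'(c)$ gives (3). ∎

**Proof of Lemma 5.** The term $(a+u)^q-a^q$ is nonnegative and monotone in $a$, in a direction that depends only on $q$. Rank the indices so that the terms are nonincreasing for every $u$, breaking ties by index. By summation by parts, it suffices to choose weights such that, for each $r$, the first $r$ ranks have total weight within $\eta r/2$ of $r$.

Split the ranks into strata $[2^h,2^{h+1})$. Repeated selection does this in $O(m)$ time, without sorting. Each stratum will receive total weight equal to its size $s$. A prefix that ends in this stratum has length at least $s$, so it suffices to make all prefix errors within the stratum at most $\eta s/2$.

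For the deterministic sketch, split the stratum recursively at medians until each piece has size at most $\max(1,\eta s/2)$. Represent each piece by one of its elements, weighted by the size of the piece. This gives $O(1/\eta)$ pieces in time $O(s\log(1/\eta))$. A prefix cuts at most one piece, and never cuts a singleton.

For the randomized sketch, let $k=\lceil\sqrt d\rceil$. Keep each stratum of size at most $k$ in full. From each larger stratum, draw $k$ independent uniform samples, each with weight $s/k$. By the DKW inequality, a stratum fails with probability at most $2\exp(-d^{1/10}/2)$. A union bound over the $O(\log d)$ strata completes the proof. ∎
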